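# How Many Iterations Does an Unknown Link Require? Statistical Query Bounds for Monotone Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Lan, Tamer and Yao estimate monotone index models by alternating a nonparametric fit of the link with a convex step in the coefficients. We ask how far the number of iterations can be reduced. We count passes over the data in the statistical query model: a pass returns polynomially many moments to polynomial precision, and computation between passes is free. The law of the regressors is known and satisfies moment and identification conditions, and the slope of the link is bounded above and below. If the link is known, one pass suffices. If it is unknown, the worst-case number of passes needed for accuracy $\varepsilon=e^{-L}$ lies between constant multiples of $L/(\log L)^3$ and $L/\log L$. If it has $s\ge2$ bounded derivatives, the number is $(1+o(1))\log L/\log s$. The lower bounds use well-conditioned but nonsmooth designs with discrete regressors. The upper bounds make no claim about running time.

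## 1 Introduction

The binary choice model is the standard example of a monotone index model. With the coefficient of one regressor normalized to one, it reads

$$
y=I\left(X_0+X^{\mathrm T}\beta^\star-u>0\right). \tag{1}
$$

Here $X$ has $p$ components, and $u$ is independent of $X_e=(X_0,X)$. The distribution function $G$ of $u$ is called the link.

When $G$ is unknown, the estimators of Han (1987), Ichimura (1993) and Klein and Spady (1993) require nonconvex optimization. Those of Stoker (1986), Ruud (1986) and Lewbel (2000) reduce to one batch of sample averages once the law of $X_e$ is known. However, they need continuous regressors or a regressor with large support.

Khan, Lan, Tamer and Yao (2021), henceforth KLTY, take an iterative route, related to the Isotron of Kalai and Sastry (2009). They fit the link at the current coefficients, take a gradient step on a convex loss, and repeat. At a fixed learning rate, their iteration counts are of order $\log n$ in the sample size $n$. This raises the question of whether the alternation is needed. One could solve each convex problem exactly, use Hessians or higher moments, or try many links at once.

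The statistical query model of Kearns (1998) covers all of these options. In that model, Kasiviswanathan et al. (2011) built an artificial problem that cannot be solved in one pass. Daniely and Feldman (2019) and Dagan and Feldman (2020) proved one-pass lower bounds for linear classifiers, and the latter also treated convex linear models. These bounds for linear models rely on the law of the regressors being unknown. Indeed, Daniely and Feldman show that one pass learns a large-margin classifier when that law is known. Diakonikolas et al. (2025, Appendix F) show that one batch of low-order moments can fail in a multi-index model. The many-round bounds of Nemirovski (1994) and Balkanski and Singer (2018) concern local queries to a general convex function. We know of no earlier lower bound in which an unknown monotone link is the only obstacle.

This paper proves such a bound. We give the procedure the exact law of $X_e$. After one pass it can then minimize the convex loss of KLTY for any trial link without returning to the data. Even so, nearly logarithmically many passes can be necessary. Under Assumptions 1 and 2 below, with a large enough polynomial budget per pass, the worst-case number of passes for accuracy $e^{-L}$ is as follows.

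| Link | Passes needed | Passes that suffice |
|---|---|---|
| known | $1$ | $1$ |
| unknown, bounded slope | $cL/(\log L)^3$ | $CL/\log L$ |
| unknown, $s\ge2$ bounded derivatives | $\dfrac{\log L-3\log\log L}{\log s}-C$ | $\dfrac{\log L}{\log s}+3$ |

A polynomial rate of convergence corresponds to $L$ of order $\log n$. So, for links of bounded slope, a logarithmic iteration count can be improved by at most a factor of order $(\log\log n)^3$. For smoother links the exact order is $\log\log n$.

The hard examples have $n^{o(1)}$ regressors and satisfy both contraction conditions of KLTY (their Assumptions 5 and 7). They do not satisfy the smooth-density condition (Assumption 4), and we do not claim the sieve conditions (Assumption 6).

In the examples the coefficients come in groups of decreasing size. A small oscillation in the link cancels the effect of each group after the first on every moment that can be formed without knowing the preceding group. The groups must therefore be learned one at a time. Using one learned key to unlock a parity is an idea of Kasiviswanathan et al. (2011). The new step is to realize a long chain of such locks with one linear index, one monotone link and one fixed design.

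**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms of a vector, and $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. We put $z_\beta=X_0+X^{\mathrm T}\beta$, $z^\star=z_{\beta^\star}$ and $\Delta\beta=\beta-\beta^\star$. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $s$, $C_0$ and $A$ introduced below.

## 2 Estimation with a Known Link

We begin with the framework and the benchmark case of a known link. Fix an integer $s\ge1$ and a constant $C_0\ge10s$.

**Assumption 1.** *The link belongs to $\mathcal G_s$, the class of $s$ times continuously differentiable distribution functions such that, on $[-2,2]$, $G'\ge1/10$ and $|G^{(j)}|\le1$ for $1\le j\le s$.*

A *design* consists of a law for $X_e$ and a compact convex parameter set $\mathcal B\subset\mathbb R^p$. It is *regular* if it satisfies the next assumption.

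**Assumption 2.** *For all $\beta\in\mathcal B$ and $v\in\mathbb R^p$:*

*(i) $X_e\in[-1,1]^{p+1}$ and $|X^{\mathrm T}\beta|\le1$ almost surely;*

*(ii) $\|v^{\mathrm T}X\|_{L_{4s}}\le C_0\|v\|$;*

*(iii) $\|v^{\mathrm T}X-\mathbb E(v^{\mathrm T}X\mid z_\beta)\|_{L_2}\ge\|v\|/C_0$.*

Part (iii) is the usual identification condition. Together with (i), it gives $\|\beta\|\le C_0$ on $\mathcal B$.

**Definition.** An *$R$-pass procedure with $N$ queries and tolerance $\tau$* knows the design. In each pass it selects at most $N$ measurable functions $f:[-1,1]^{p+1}\to[-1,1]$. For each $f$ it receives a number within $\tau$ of $\mathbb E[yf(X_e)]$, and any such answer is called *valid*. Its choices may depend on earlier passes and on internal randomness. After $R$ passes it returns $\widehat\beta$.

**Remark 1.** Every function of $(X_e,y)$ has the form $f_0(X_e)+yf_1(X_e)$, and $\mathbb Ef_0$ is known. The definition therefore covers all bounded moments, including gradients and Hessians. One sieve iteration of KLTY is one pass, since it uses only averages of products of $y$, $X$ and basis functions of the current index.

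The tolerance stands for sampling error, and a procedure must succeed for all valid answers. Some such restriction is needed, because exact sample averages can encode the whole data set. Remark 3 gives a version for actual samples.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $G$ known. Let $\widehat m$ collect valid answers to the $p$ queries $f=X_j$. Let $\widehat\beta$ minimize the convex function*

$$
\beta\mapsto\mathbb E\int_0^{z_\beta}G(t)\,dt-\widehat m^{\mathrm T}\beta
$$

*over $\mathcal B$. Then $\|\widehat\beta-\beta^\star\|\le10C_0^2\sqrt p\,\tau$.*

The proof is in Appendix B. The criterion is the loss of KLTY. The theorem records the familiar fact that it involves the outcome only through $\mathbb E[yX]$, the same mechanism that Daniely and Feldman (2019) use.

## 3 Estimation with an Unknown Link

From now on the procedure knows only that $(G,\beta^\star)\in\mathcal G_s\times\mathcal B$.

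**Remark 2.** The population version of the kernel iteration of KLTY converges geometrically on every regular design. Its update direction is $S(\beta)=\mathbb E[X\{\mathbb E(y\mid z_\beta)-y\}]$. Put $T=X^{\mathrm T}\Delta\beta$ and $\theta^2=\mathbb E\operatorname{Var}(T\mid z_\beta)$. The monotonicity argument of Kalai and Sastry (2009) and Balabdaoui et al. (2019) gives

$$
\Delta\beta^{\mathrm T}S(\beta)=\mathbb E\operatorname{Cov}\bigl(T,-G(z_\beta-T)\mid z_\beta\bigr)\ge\theta^2/10 .
$$

Also $\|S(\beta)\|\le C_0\theta$ and $\theta\ge\|\Delta\beta\|/C_0$. So a step of size $1/(10C_0^2)$, projected on $\mathcal B$, multiplies $\|\Delta\beta\|^2$ by at most $1-1/(100C_0^4)$.

### 3.1 The Lower Bound

The contraction conditions of KLTY bound the eigenvalues of the symmetric parts of

$$
\varLambda(\beta)=\mathbb E\bigl[G'\bigl(z^\star+(X-\widetilde X)^{\mathrm T}\Delta\beta\bigr)X(X-\widetilde X)^{\mathrm T}\bigr],
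$$

$$
\Psi_q(t,\beta)=\mathbb E\bigl[G'\bigl(z^\star+tX^{\mathrm T}\Delta\beta\bigr)(X-\mathfrak X_q)X^{\mathrm T}\bigr].
$$

Here $\widetilde X$ is a conditionally independent copy of $X$ given $z_\beta$, and $\mathfrak X_q$ is the least squares projection of $X$ on a sieve of functions of $z_\beta$. The following is our main result.

**Theorem 2.** *For every sufficiently large integer $d$ and every $1\le R\le d$, there are a regular design with $p\le\exp\{C(\log d)^2\}$ and a finite family of pairs $(G,\beta^\star)\in\mathcal G_s\times\mathcal B$ with the following properties.*

*(i) For every $R$-pass procedure with $N\tau^{-2}\le e^{d/2}$, there are a pair in the family and a rule for giving valid answers such that, with probability at least $0.9$,*

$$
\|\widehat\beta-\beta^\star\|\ge\exp\bigl\{-C(\log d)^3(1+s+\cdots+s^R)\bigr\}.
$$

*(ii) For every pair in the family, every $\beta\in\mathcal B$, every $t\in[0,1]$ and every sieve, the symmetric parts of $\varLambda(\beta)$ and $\Psi_q(t,\beta)$ have their eigenvalues in $[10^{-3},1]$.*

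The proof is in Appendix B. We construct the family in four steps. Throughout, put

$$
k=\lceil4\log_2d\rceil,\qquad \ell=k+2,\qquad h=k\ell,\qquad m=\ell d,\qquad \eta=d^{-3},
$$

and take $d$ large enough that $\ell>4s$.

**Step 1: latent bits.** Let $\zeta\in\{0,1\}$ be a fair coin. Each *level* $r=1,\dots,R+1$ has $2h+\ell$ blocks of $m$ *biased bits*. Given $\zeta$, these bits are independent. Each equals one with probability $1-1/\ell$ if $\zeta=1$, and with probability $1/\ell$ if $\zeta=0$.

Each level $r=0,\dots,R+1$ also has *fair bits* $\pi_{r,S}$, indexed by the sets $S\subset\{1,\dots,h\}$ with $1\le|S|\le4s$. They are independent of each other and of $\zeta$ and the biased bits. They define the random polynomial

$$
\pi_r(a)=\sum_S\pi_{r,S}\prod_{j\in S}a_j \pmod 2,\qquad a\in\{0,1\}^h .
$$

There are fewer than $2^k$ bits in total. For $r=1,\dots,R+2$, fix a list $(\xi^r_c)_{c\in\{0,1\}^k}$ containing each bit of level at least $r$ once. All other entries, including $\xi_0^r$, are the constant one.

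Cut an *address* $a\in\{0,1\}^h$ into $\ell$ words $a[1],\dots,a[\ell]$ of length $k$. The address names the monomial

$$
M_{r,a}=\prod_{i=1}^{\ell}\xi^r_{a[i]}\in\{0,1\}.
$$

Let $\mathcal A_r$ contain one address for each such monomial that involves at least one biased bit and at most one fair bit. Note that $0\notin\mathcal A_r$.

**Step 2: the design.** We build $X_0$ from a mixed-radix expansion. Its positions are the pairs $(r,j)$ with $1\le r\le R+1$ and $1\le j\le h+1$, in lexicographic order. Position $(r,j)$ has base $B_{r,j}$. Its place value $b_{r,j}$ is the reciprocal of the product of all bases up to and including $B_{r,j}$.

Write $e_r=b_{r,h+1}$ and $e_0=1$. Define recursively

$$
\lambda_r=2^{-h}\eta^{s+1}e_{r-1}^{\,s},\qquad
B_{r,1}=\frac{2m\,e_{r-1}}{\lambda_r},\qquad
B_{r,j}=\frac m\eta\ \ (2\le j\le h),\qquad
B_{r,h+1}=\frac{2^h}\eta .
$$

All bases are integer multiples of $1/\eta$, and $B_{r,1}\ge m/\eta$. Moreover

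$$
e_r=\kappa\,e_{r-1}^{\,s},\qquad \kappa=2^{-2h-1}m^{-h}\eta^{h+s+1}\ge\exp\{-C(\log d)^3\}. \tag{2}
$$

Let $D_{r,j}$ be uniform on the integers in $[2\eta B_{r,j},(1-2\eta)B_{r,j})$, and let $U$ be uniform on $[0,1)$. These variables are independent of each other and of everything in Step 1. Define the signs

$$
w_{0,a}=1,\qquad w_{r,a}=(-1)^{D_{r,h+1}+\sum_{j\le h}a_jD_{r,j}} .
$$

The regressors are

$$
X_0=\sum_{r,j}b_{r,j}D_{r,j}+e_{R+1}U,\qquad
X_{r,a}=w_{r-1,a}\,(-1)^{\pi_{r-1}(a)}M_{r,a},
$$

for $1\le r\le R+1$ and $a\in\mathcal A_r$. Thus $p\le(R+1)2^h\le\exp\{C(\log d)^2\}$. Write $X^{(r)}$ and $\beta^{(r)}$ for the subvectors of level $r$, and let

$$
\mathcal B=\{\beta:\|\beta^{(r)}\|_1\le\lambda_r\text{ for all }r\}.
$$

**Lemma 1.** *This design is regular. More precisely, for every unit vector $v$ and every $\beta\in\mathcal B$,*

$$
\|v^{\mathrm T}X\|_{L_2}\le1,\qquad \|v^{\mathrm T}X\|_{L_{4s}}\le2\sqrt s,\qquad \mathbb E\operatorname{Var}(v^{\mathrm T}X\mid z_\beta)\ge1/100 .
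$$

The proof is in Appendix A.

**Step 3: the coefficients.** The family is indexed by *keys* $\sigma_1,\dots,\sigma_{R+1}$. The key $\sigma_r$ assigns a vector in $\{0,1\}^m$ to each block of level $r$. Taking the inner product modulo two of each block with its vector gives $2h+\ell$ *hidden bits*. We arrange them as

$$
(\chi,\alpha,\rho)\in\{0,1\}^h\times\{0,1\}^h\times\{0,1\}^\ell ,
$$

suppressing the level in the notation. Define

$$
F_r=\chi\cdot\alpha+\pi_r(\alpha)+\sum_{i=1}^\ell\rho_i\bigl(1+\xi^{r+1}_{\alpha[i]}\bigr)\pmod 2. \tag{3}
$$

The last sum tests a conjunction by a random linear combination, as in Razborov (1987). The lookup inside it has the standard polynomial form

$$
\xi^{r+1}_{\alpha[i]}=\sum_{c\in\{0,1\}^k}\xi^{r+1}_c\prod_{j=1}^k\bigl(1+c_j+\alpha[i]_j\bigr)\pmod2 .
$$

Substitute for each hidden bit its linear form in the latent bits, and expand modulo two. Every resulting monomial of $F_r$ has degree at most $\ell$, at least one biased bit, and at most one fair bit. Hence there are sets $\mathcal A_{r,j}\subset\mathcal A_r$, depending only on $\sigma_r$, such that modulo two

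$$
\chi_j=\sum_{a\in\mathcal A_{r,j}}M_{r,a}\quad(j\le h),\qquad F_r=\sum_{a\in\mathcal A_{r,h+1}}M_{r,a}. \tag{4}
$$

We have $|\mathcal A_{r,j}|\le m$ for $j\le h$, and $|\mathcal A_{r,h+1}|\le2^h$. Set

$$
\beta^\star_{r,a}=\sum_{j:\,a\in\mathcal A_{r,j}}b_{r,j}.
$$

With these coefficients, the index writes $\chi$ and $F_r$ into the parities of its own digits.

**Step 4: the link.** The link reads those parities. For $z\in[0,1)$, let $Z_{r,j}(z)$ be the digits of $z$. Let $\varphi:\mathbb R\to[0,1]$ be smooth with period one. Choose it to vanish near the integers, to equal one on $[\eta,1-\eta]$, and to satisfy $|\varphi^{(j)}|\le C\eta^{-j}$ for $j\le s$. For $1\le r\le R$ define

$$
g_r(z)=-2^h\varphi(z/e_r)\sum_{a\in\mathcal A_{r+1}}\beta^\star_{r+1,a}\,(-1)^{Z_{r,h+1}(z)+\sum_{j\le h}a_jZ_{r,j}(z)},
$$

with $g_r=0$ outside $[0,1)$. Fix a distribution function $G_0$ with a smooth, compactly supported density, such that $G_0(z)=1/2+z/8$ on $[-2,2]$. Put

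$$
G=G_0+\tfrac18\sum_{r=1}^Rg_r .
$$

The next two lemmas are the core of the argument.

**Lemma 2.** *For all keys, $(G,\beta^\star)\in\mathcal G_s\times\mathcal B$, and $|G'-1/8|\le Cd^{-2}$ on $[-2,2]$. Furthermore,*

$$
G(z^\star)=\frac12+\frac18\Bigl(X_0+X^{(1)\mathrm T}\beta^{\star(1)}+\sum_{r=1}^RH_r\Bigr), \tag{5}
$$

*where $|H_r|\le2\eta$. Each $H_r$ is a function of the hidden bits $(\chi,\alpha,\rho)$ of level $r$, the latent variables of Steps 1 and 2, and $\sigma_{r+1}$. With its other arguments held fixed, this function averages to zero over uniform $(\chi,\alpha,\rho)$.*

**Lemma 3.** *Fix a function $f$ with $|f|\le1$, and fix all keys except $\sigma_r$. If $\sigma_r$ is uniformly distributed, then*

$$
\mathbb E_{\sigma_r}\bigl(\mathbb E[f(X_e)H_r]\bigr)^2\le9h\,e^{-d}.
$$

Both proofs are in Appendix A. In (5), the linear contribution of every level after the first has cancelled. The key $\sigma_{r+1}$ appears only in $H_r$ and $H_{r+1}$. By Lemma 3, a query chosen without knowledge of $\sigma_r$ and $\sigma_{r+1}$ is very unlikely to detect either term. Each pass therefore reveals at most one new key.

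**Remark 3.** Theorem 2(i) also holds for procedures that use actual samples but limited communication. Suppose that each pass draws $n$ fresh observations. Each observation reports one of $N$ messages, according to a rule chosen before the pass. If $nN\le e^{d/4}$, the same error bound holds with probability at least $0.9$ for some pair in the family. This is proved in Appendix B.

### 3.2 The Optimal Number of Passes

Fix $A\ge1$ and put $L=\log(1/\varepsilon)$. Consider procedures with $N=\varepsilon^{-A}$ and $\tau=\varepsilon^A$. Say that a procedure *succeeds* if $\|\widehat\beta-\beta^\star\|\le\varepsilon$ with probability at least $2/3$, for every $(G,\beta^\star)\in\mathcal G_s\times\mathcal B$ and all valid answers. Let $R_s(\varepsilon)$ be the least $R$ such that every regular design with $p\le1/\varepsilon$ admits a successful $R$-pass procedure.

**Theorem 3.** *Let $\varepsilon$ be sufficiently small. The lower bounds below hold for every fixed $A\ge1$. The upper bounds hold when $A$ exceeds a constant depending on $s$ and $C_0$.*

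*(i) For $s=1$,*

$$
\frac{cL}{(\log L)^3}\le R_1(\varepsilon)\le\frac{CL}{\log L}.
$$

*(ii) For $s\ge2$,*

$$
\frac{\log L-3\log\log L}{\log s}-C\le R_s(\varepsilon)\le\frac{\log L}{\log s}+3 .
$$

The proof is in Appendix B. The procedures behind the upper bounds divide the population into cells according to the current index. For (i), they try every local shape of the link on each cell. For (ii), they fit local polynomials, which raises the error to the power $s$ in each pass. They search over all models compatible with the answers, so they are not practical algorithms.

**Remark 4.** Take $\varepsilon=n^{-a}$ for any fixed $a>0$. Since $A$ is arbitrary, the lower bounds allow any polynomial number of moments per pass and any polynomial precision, including precision much finer than $n^{-1/2}$. The hard design depends on $n$ and has only $\exp\{O((\log\log n)^2)\}$ regressors.

## 4 Conclusions

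Among procedures that access the outcome through approximate moments, repeated refitting is unavoidable in the semiparametric model. This remains true when the design is known, the problem is well conditioned, and every convex subproblem is solved at no cost. For links of bounded slope, the logarithmic iteration count of KLTY is optimal in the worst case up to a power of $\log\log n$. For links with $s\ge2$ bounded derivatives, the optimal count is $(1+o(1))\log\log n/\log s$.

Two questions remain open. One is the exact power of $\log L$ in Theorem 3(i). The other is the number of passes needed when $X_0$ has a smooth positive density given $X$.

## A Lemmas and Proofs

**Proof of Lemma 1.** Since $\lambda_r\le\eta e_{r-1}$ and $e_r\le e_{r-1}/2$,

$$
\sum_{i>r}\lambda_i\le2\eta e_r\qquad(0\le r\le R). \tag{6}
$$

In particular $|X^{\mathrm T}\beta|\le2\eta$ on $\mathcal B$. This gives Assumption 2(i). Since $X_0\in[2\eta,1-2\eta)$, it also gives $z_\beta\in[0,1]$.

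*Moments.* The values of $\pi_r$ at any $4s$ distinct nonzero addresses are independent fair bits. To see this, select one of the addresses. Some product of $4s$ factors of the form $a_j$ or $1+a_j$ equals one there, and vanishes at the other addresses and at zero. This product is a polynomial of degree at most $4s$ with no constant term. The linear map from $(\pi_{r,S})$ to the $4s$ values is therefore onto.

Put $Y_r=v^{(r)\mathrm T}X^{(r)}$ and $Y=\sum_rY_r$. Condition on $\zeta$, on $X_0$, and on the bits of levels at least $r$. Then $Y_{r+1},\dots,Y_{R+1}$ are fixed. Up to order $4s$, the moments of $Y_r$ are those of a Rademacher sum with coefficients $v_{r,a}M_{r,a}$. Its odd moments vanish, and its even moments are at most those of $N(0,\|v^{(r)}\|^2)$.

By the binomial theorem, replacing $Y_1,Y_2,\dots$ in turn by independent normal variables with these variances cannot decrease $\mathbb EY^{4s}$. Hence $\|Y\|_{L_{4s}}\le2\sqrt s$.

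The same conditioning gives $\mathbb E(Y^2\mid\zeta)=\sum_{r,a}v_{r,a}^2\mathbb E(M_{r,a}\mid\zeta)\le1$. By the definition of $\mathcal A_r$,

$$
\mathbb E(Y^2\mid\zeta=1)\ge\tfrac12(1-1/\ell)^\ell\ge\tfrac18,\qquad \mathbb E(Y^2\mid\zeta=0)\le1/\ell. \tag{7}
$$

*The law of the index.* Fix $\beta\in\mathcal B$, $\zeta$ and all latent bits. The map $X_0\mapsto z_\beta$ is a translation on each interval where the digits of $X_0$ are constant. We claim that it is injective.

Take two values of $X_0$ whose digits first differ at level $r$. They give the same $X^{(1)},\dots,X^{(r)}$. If $r=R+1$, they are translated by the same amount. If $r\le R$, they lie in different intervals of the form $[ie_r,(i+1)e_r)$. By the range of $D_{r+1,1}$, they are then more than $4\eta e_r$ apart. By (6), the remaining levels move each of them by at most $2\eta e_r$. This proves the claim.

There are at most $d^2$ digits, so the density of $X_0$ is at most $(1-4\eta)^{-d^2}\le1+C/d$. By the claim, the conditional densities $f_0,f_1$ of $z_\beta$ given $\zeta=0,1$ obey the same bound. Both are supported on $[0,1]$, so $\int|f_1-f_0|\le C/d$.

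*Identification.* Let $\phi(z_\beta)=\mathbb E(Y\mid z_\beta)$ and $\theta=\|Y-\phi(z_\beta)\|_{L_2}$. Write $\|\cdot\|_{(j)}$ for the $L_2$ norm given $\zeta=j$, so that $\|Y-\phi\|_{(j)}\le\sqrt2\,\theta$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\bigl|\|\phi\|_{(1)}^2-\|\phi\|_{(0)}^2\bigr|\le(2\mathbb EY^4)^{1/2}\Bigl(\int|f_1-f_0|\Bigr)^{1/2}\le Cd^{-1/2}.
$$

Combining this with (7) and the triangle inequality,

$$
8^{-1/2}\le\|Y\|_{(1)}\le\|Y\|_{(0)}+2\sqrt2\,\theta+Cd^{-1/4}\le\ell^{-1/2}+2\sqrt2\,\theta+Cd^{-1/4}.
$$

Thus $\theta\ge1/8-o(1)$ as $d\to\infty$, uniformly in $R$, $v$ and $\beta$. So $\theta\ge1/10$ for large $d$. ∎

**Proof of Lemma 2.** For every position, $|\mathcal A_{r,j}|\le\eta B_{r,j}$. Therefore

$$
\|\beta^{\star(r)}\|_1\le mb_{r,1}+\eta\sum_{j\le h}b_{r,j}\le2mb_{r,1}=\lambda_r,
$$

and $\beta^\star\in\mathcal B$.

The sum in the definition of $g_r$ is constant on each interval $[ie_r,(i+1)e_r)$, and $\varphi(z/e_r)$ vanishes near the endpoints. Hence $g_r$ is smooth. For $0\le j\le s$,

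$$
|g_r^{(j)}|\le C2^h\lambda_{r+1}(\eta e_r)^{-s}=C\eta .
$$

Summing over $r\le d$ proves the claims about $G$.

Now put $J_{r,j}=\sum_{a\in\mathcal A_{r,j}}X_{r,a}$. This is an integer with $|J_{r,j}|\le\eta B_{r,j}$, and

$$
z^\star=\sum_{r,j}b_{r,j}(D_{r,j}+J_{r,j})+e_{R+1}U .
$$

Each $D_{r,j}+J_{r,j}$ is an integer in $[\eta B_{r,j},(1-\eta)B_{r,j})$. No carries occur, so these integers are the digits of $z^\star$. The range of the digit at position $(r+1,1)$ shows that $\varphi(z^\star/e_r)=1$ for $r\le R$.

Signs do not affect parity, so $X_{r,a}\equiv M_{r,a}$ modulo two. By (4), $J_{r,j}\equiv\chi_j$ for $j\le h$, and $J_{r,h+1}\equiv F_r$. Consequently

$$
g_r(z^\star)=-2^h\sum_{a\in\mathcal A_{r+1}}\beta^\star_{r+1,a}\,w_{r,a}\,(-1)^{a\cdot\chi+F_r}. \tag{8}
$$

Regard the right side as a function of free variables $(\chi,\alpha,\rho)$, with $F_r$ given by (3), and average over them. The average over $\chi$ vanishes unless $\alpha=a$, which has probability $2^{-h}$. When $\alpha=a$, the average over $\rho$ vanishes unless $\xi^{r+1}_{a[i]}=1$ for every $i$. So the average of $(-1)^{a\cdot\chi+F_r}$ is

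$$
2^{-h}(-1)^{\pi_r(a)}M_{r+1,a}.
$$

The average of (8) is therefore exactly $-X^{(r+1)\mathrm T}\beta^{\star(r+1)}$. Define

$$
H_r=g_r(z^\star)+X^{(r+1)\mathrm T}\beta^{\star(r+1)} .
$$

By (8), $H_r$ has the stated dependence and averages to zero. Also $|H_r|\le2^{h+1}\lambda_{r+1}\le2\eta$. Substituting into $G(z^\star)=\frac12+\frac18\{z^\star+\sum_rg_r(z^\star)\}$ gives (5). ∎

**Proof of Lemma 3.** Take two independent draws of all latent variables, and mark the second with a prime. The quantity to be bounded equals

$$
\mathbb E\bigl[f(X_e)f(X_e')\,\mathbb E_{\sigma_r}(H_rH_r')\bigr].
$$

Suppose that, for each block of level $r$, its two realizations are nonzero and distinct. They are then linearly independent modulo two. Under uniform $\sigma_r$, the two vectors of hidden bits are therefore independent and uniform. Lemma 2 gives $\mathbb E_{\sigma_r}(H_rH_r')=0$.

A block takes any given value with probability at most $(1-1/\ell)^m\le e^{-d}$. The supposition thus fails with probability at most $3(2h+\ell)e^{-d}\le9he^{-d}$. Since $|fH_r|\le1$, the lemma follows. ∎

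The remaining lemmas concern the upper bounds in Theorem 3. In them the design is regular, $p\le1/\varepsilon$, $A$ is large and $\varepsilon$ is small.

For a pair $(G,\beta)\in\mathcal G_s\times\mathcal B$, write $\mu=G(z_\beta)$. Call the pair *compatible* if $\mathbb E[f\mu]$ is within $\tau$ of the answer to every query $f$ asked so far. The true pair is always compatible. By the *diameter* we mean the diameter of the set of compatible $\beta$. Initially it is at most $2C_0$.

**Lemma A.1.** *Suppose that every compatible $\mu$ is within $\gamma$ in $L_2$ of a linear combination of past queries whose coefficients have $\ell_1$ norm at most $W$. Then the diameter is at most $C(\gamma+\sqrt{W\tau})$.*

**Proof.** Let $(G_1,\beta_1)$ and $(G_2,\beta_2)$ be compatible. Every past query $f$ satisfies $|\mathbb E[f(\mu_1-\mu_2)]|\le2\tau$. Hence

$$
\|\mu_1-\mu_2\|_{L_2}^2\le2\gamma\|\mu_1-\mu_2\|_{L_2}+4W\tau,
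$$

and so $\|\mu_1-\mu_2\|_{L_2}\le2\gamma+2\sqrt{W\tau}$.

Let $\psi$ be the inverse of $G_2$ on $[-2,2]$, extended by constants. It is 10-Lipschitz, so $|z_{\beta_2}-\psi(\mu_1)|\le10|\mu_2-\mu_1|$. The variable $z_{\beta_2}-\psi(\mu_1)$ equals $X^{\mathrm T}(\beta_2-\beta_1)$ minus a function of $z_{\beta_1}$. Assumption 2(iii) gives $\|\beta_2-\beta_1\|\le10C_0\|\mu_2-\mu_1\|_{L_2}$. ∎

**Lemma A.2.** *Suppose that the diameter is at most $\varrho$, where $\varepsilon\le\varrho\le2C_0$.*

*(i) Two more passes reduce it to at most $\max\{\varepsilon,C\varrho/\sqrt L\}$.*

*(ii) If $s\ge2$, one more pass reduces it to at most $\max\{\varepsilon,C\varrho^s\}$.*

**Proof.** Choose a compatible $\bar\beta$. Partition $[-2,2]$ into at most $C/\varrho$ intervals $I$ of length at most $\varrho$. Let $1_I$ be the indicator of $z_{\bar\beta}\in I$. For any compatible $\beta$, the variable $V=z_\beta-z_{\bar\beta}$ satisfies $\|V\|_{L_{4s}}\le C_0\varrho$.

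(i) In the first pass, query all the functions $1_IX_j$.

Put $K=\sqrt L$, and let $I^+$ be the $K\varrho$-neighborhood of $I$ in $[-2,2]$. For each $I$, group the links by their values on a grid of mesh $\varrho/(4K)$ in $I^+$, rounded down to multiples of $\varrho/(4K)$. The links are 1-Lipschitz, so there are at most $(CK/\varrho)3^{CK^2}\le\varepsilon^{-C}$ groups. Two links in the same group differ by at most $\varrho/K$ on $I^+$.

For each $I$, and each group containing the link of a pair that is still compatible, select one such pair as a representative. In the second pass, query $1_I$ times the regression function of each representative.

Now let $(G,\beta)$ be compatible. Let $(G_I,\beta_I)$ be its representative for $I$, with regression function $\mu_I$. Put $T_I=X^{\mathrm T}(\beta-\beta_I)$ and $E_I=(G-G_I)(z_\beta)$. Then

$$
\mu-\mu_I=\omega_IT_I+E_I
$$

for a random variable $\omega_I\in[1/10,1]$. The first pass gives

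$$
|\mathbb E[1_I(\mu-\mu_I)T_I]|\le2\tau\|\beta-\beta_I\|_1\le C\sqrt p\,\tau .
$$

By the Cauchy–Schwarz inequality, $\mathbb E[1_IT_I^2]\le C\,\mathbb E[1_IE_I^2]+C\sqrt p\,\tau$. The same bound then holds for $\mathbb E[1_I(\mu-\mu_I)^2]$.

On the event $1_I=1$, both $z_{\bar\beta}$ and $z_\beta$ lie in $I^+$ unless $|V|>K\varrho$. Therefore

$$
|E_I|\le\frac\varrho K+2|V|\,I(|V|>K\varrho)\le\frac\varrho K+\frac{2V^2}{K\varrho}.
$$

Summing over $I$ and using the fourth moment of $V$,

$$
\Bigl\|\mu-\sum_I1_I\mu_I\Bigr\|_{L_2}^2\le\frac{C\varrho^2}{L}+\frac{C\sqrt p\,\tau}{\varrho}.
$$

Apply Lemma A.1 with $W=C/\varrho$. For large $A$, the diameter is at most $C\varrho/\sqrt L+\varepsilon/2$, and the number of queries is within the budget. This proves (i).

(ii) Query $1_I$ times each monomial of degree less than $s$ in $X_e$. There are at most $C(p+2)^{s-1}/\varrho$ such functions.

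For a compatible pair, expand $G$ to order $s-1$ about a point of $I$ and evaluate at $z_\beta$. On the event $1_I=1$, the remainder is at most $(\varrho+|V|)^s$, which has $L_2$ norm at most $C\varrho^s$. Since $\|\beta\|_1\le C_0\sqrt p$, the resulting piecewise polynomial is a combination of the queries with $W\le Cp^{s/2}/\varrho$. For large $A$, Lemma A.1 bounds the diameter by $C\varrho^s+\varepsilon/2$. ∎

## B Proofs of Theorems

### Proof of Theorem 1

Put $\Delta=\widehat\beta-\beta^\star$. Optimality over the convex set $\mathcal B$ gives $\Delta^{\mathrm T}(\mathbb E[XG(z_{\widehat\beta})]-\widehat m)\le0$. By Assumptions 1 and 2(iii),

$$
\frac{\|\Delta\|^2}{10C_0^2}\le\Delta^{\mathrm T}\mathbb E\bigl[X\{G(z_{\widehat\beta})-G(z^\star)\}\bigr]\le\Delta^{\mathrm T}(\widehat m-\mathbb E[yX])\le\sqrt p\,\tau\|\Delta\| .
$$

This is the stated bound. ∎

### Proof of Theorem 2

By Lemmas 1 and 2, the design is regular and the family lies in $\mathcal G_s\times\mathcal B$.

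(i) Draw the keys independently and uniformly. Let $\mu=G(z^\star)$, and define

$$
\mu_r=\frac12+\frac18\Bigl(X_0+X^{(1)\mathrm T}\beta^{\star(1)}+\sum_{i<r}H_i\Bigr).
$$

This function depends on the keys only through $\sigma_1,\dots,\sigma_r$.

Consider the *ideal run*, in which each query $f$ of pass $r$ is answered by $\mathbb E[f\mu_r]$. By induction, the queries of pass $r$ depend only on $\sigma_1,\dots,\sigma_{r-1}$ and the internal randomness. Likewise, the output is independent of $\sigma_{R+1}$.

For a query of pass $r$, equation (5) gives

$$
\mathbb E[f(\mu-\mu_r)]=\tfrac18\sum_{i=r}^R\mathbb E[fH_i].
$$

Lemma 3 applies to each term, because $f$ does not depend on $\sigma_i$ for $i\ge r$. The second moment of this error is thus at most $9hR^2e^{-d}$. By Markov's inequality and a union bound, all ideal answers are valid except with probability

$$
9hR^3N\tau^{-2}e^{-d}\le9hd^3e^{-d/2}.
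$$

The actual answering rule gives the ideal answer when it is valid, and the exact moment otherwise. Outside the exceptional event, the actual and ideal runs coincide.

Now consider the block of level $R+1$ that defines $\chi_1$. Its individual bits occur as monomials in no other polynomial of (4) at that level. The corresponding $m$ coordinates of $\beta^{\star(R+1)}$ therefore equal $b_{R+1,1}$ times the key vector of this block.

An output within distance less than $b_{R+1,1}/2$ of $\beta^\star$ would determine that key vector by rounding. In the ideal run this has probability at most $2^{-m}$. By (2),

$$
b_{R+1,1}/2\ge e_{R+1}=\kappa^{1+s+\cdots+s^R}.
$$

So the asserted error bound holds with probability at least $1-2^{-m}-9hd^3e^{-d/2}\ge0.9$, on average over the keys. It therefore holds with that probability for some choice of keys.

(ii) By (6), all arguments of $G'$ in the two matrices lie in $[-2,2]$. For a unit vector $v$, Lemmas 1 and 2 give

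$$
v^{\mathrm T}\varLambda(\beta)v=\tfrac18\,\mathbb E\operatorname{Var}(v^{\mathrm T}X\mid z_\beta)+O(d^{-2}),
$$

$$
v^{\mathrm T}\Psi_q(t,\beta)v=\tfrac18\,\mathbb E\{v^{\mathrm T}(X-\mathfrak X_q)\}^2+O(d^{-2}).
$$

Since $\mathfrak X_q$ is a projection on functions of $z_\beta$, both expectations on the right lie in $[1/100,1]$ by Lemma 1. The claim follows for large $d$. ∎

### Proof of Remark 3

Each $\mu_r$ takes values in $[0,1]$. In the ideal run, generate the outcomes of pass $r$ with success probability $\mu_r$ given the latent variables. As before, the reporting rules of pass $r$ are independent of $\sigma_r,\dots,\sigma_{R+1}$, and the output is independent of $\sigma_{R+1}$.

For a given rule, the actual and ideal probabilities of any one message differ by $\mathbb E[f(\mu-\mu_r)]$ for some $f$ with $|f|\le1$. By Lemma 3, this has mean absolute value at most $3R\sqrt h\,e^{-d/2}$. Couple the two runs one observation at a time. They then differ with probability at most

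$$
3R^2nN\sqrt h\,e^{-d/2}\le3d^2\sqrt h\,e^{-d/4}.
$$

The rounding argument in the proof of Theorem 2(i) completes the proof. ∎

### Proof of Theorem 3

*Lower bounds.* Take $d=\lceil6AL\rceil$. Then $N\tau^{-2}=e^{3AL}\le e^{d/2}$, and $\exp\{C(\log d)^2\}\le1/\varepsilon$ for small $\varepsilon$. Suppose that

$$
C(\log d)^3(1+s+\cdots+s^R)<L .
$$

Then $R\le d$, and Theorem 2 gives a regular design on which no $R$-pass procedure succeeds. The sum equals $R+1$ when $s=1$, and is at most $2s^R$ when $s\ge2$. Since $\log d=\log L+O(1)$, both lower bounds follow.

*Upper bounds.* Once the diameter is at most $\varepsilon$, the procedure returns any compatible $\beta$.

For $s=1$, apply Lemma A.2(i) repeatedly. Every two passes divide the bound on the diameter by $\sqrt L/C$ until it reaches $\varepsilon$. This takes at most $CL/\log L$ passes.

For $s\ge2$, apply Lemma A.2(i) once, which gives the bound $\varrho=C/\sqrt L$. Let $C_1\ge1$ be the constant in Lemma A.2(ii). For small $\varepsilon$ we have $C_1^{1/(s-1)}\varrho\le e^{-1}$. Each application of Lemma A.2(ii) raises this quantity to the power $s$, until the diameter is at most $\varepsilon$. After $j$ applications the diameter is at most $\max\{\varepsilon,e^{-s^j}\}$. Taking $j=\lceil\log L/\log s\rceil$ gives at most $\log L/\log s+3$ passes in total. ∎

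## References

Balabdaoui, F., P. Groeneboom and K. Hendrickx (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46, 517–544.

Balkanski, E. and Y. Singer (2018). Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880.

Dagan, Y. and V. Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*. arXiv:1911.04014.

Daniely, A. and V. Feldman (2019). Locally private learning without interaction requires separation. *NeurIPS*. arXiv:1809.09165.

Diakonikolas, I., G. Iakovidis, D. M. Kane and N. Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35, 303–316.

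Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 71–120.

Kalai, A. T. and R. Sastry (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

Kasiviswanathan, S. P., H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith (2011). What can we learn privately? *SIAM Journal on Computing* 40, 793–826.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 983–1006.

Khan, S., X. Lan, E. Tamer and Q. Yao (2021). Estimating high dimensional monotone index models by iterative convex optimization. arXiv:2110.04388. Assumption numbers refer to the version of February 2023.

Klein, R. W. and R. H. Spady (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61, 387–421.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97, 145–177.

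Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 451–463.

Razborov, A. A. (1987). Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes* 41, 333–338.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics* 32, 157–187.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54, 1461–1481.
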